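# The sharp Hölder exponent for global convergence of the nonmonotone modified BFGS method in non-convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the modified BFGS method of Li and Fukushima with a nonmonotone Armijo line search. Let $\nu_*=(\sqrt{17}-3)/2\approx0.5616$. Suppose that the objective function is continuously differentiable and bounded below, and that its gradient is Hölder continuous on the initial level set with exponent $\nu\in(\nu_*,1]$. We show that the method reaches a gradient of norm less than $\epsilon$ in a number of iterations polynomial in $1/\epsilon$. No convexity or boundedness of the level set is needed. The number $\nu_*$ cannot be lowered: for every smaller exponent there is a coercive function, in a sufficiently high dimension, on which the iterates converge to a nonstationary point. The case $\nu=\nu_*$ is left open.

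*Keywords:* Non-convex minimization; BFGS method; Nonmonotone line search; Hölder continuous gradient; Global convergence

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbf R^n}f(x),\tag{1.1}$$

where $f$ is continuously differentiable with gradient $g$. Write $f_k=f(x_k)$ and $g_k=g(x_k)$. A quasi-Newton method for (1.1) has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad B_kd_k+g_k=0,\tag{1.2}$$

where the matrix $B_k$ is updated from $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

For convex functions, the theory of the BFGS method rests on the trace and determinant estimates of Powell and of Byrd and Nocedal (see [14,1]). These have recently been turned into complexity bounds (e.g. [4,7,16]), and Xie (see [18]) obtained convergence theorems and counterexamples for nonsmooth convex functions. On smooth non-convex functions the method can fail (see [2,3,11]). Li and Fukushima (see [8,9]) restored convergence by shifting $y_k$ or by skipping updates.

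Xiao, Sun, and Wang (see [17]) combined the shifted update, called MBFGS, with the nonmonotone line search of Grippo, Lampariello, and Lucidi (see [6]). Their main theorem gives $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous on it. Related theorems appear in [5,19]. Mannel (see [10]) proved stationarity of all cluster points for a limited memory method, whose additional safeguards bound the matrices directly. As far as we know, the published convergence proofs for the full MBFGS update on general non-convex functions require a Lipschitz gradient and give no iteration bound. Lipschitz continuity is what bounds the growth of $\operatorname{tr}B_k$ in one step.

In this paper, we determine how far this hypothesis can be weakened on the Hölder scale, without changing the algorithm of [17]. The threshold is the positive root of $\nu^2+3\nu-2=0$, namely

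$$\nu_*=\frac{\sqrt{17}-3}{2}.$$

For functions bounded below and exponents $\nu\in(\nu_*,1]$, Theorem 3.1 gives $\liminf\|g_k\|=0$ with a polynomial iteration bound. Its degree does not depend on the dimension or on the memory of the line search. For each exponent below $\nu_*$, Theorem 4.1 gives a counterexample, in a dimension that depends on the exponent and the memory.

Both proofs use the inverse of $B_k$ with its component along the search direction removed. Matrices of this kind occur in the work of Powell and of Pu and Yu on the DFP method (see [13,15]). We derive an exact recurrence for this matrix under the shifted update.

Section 2 recalls the algorithm. Section 3 proves convergence, Section 4 constructs the counterexample, and Section 5 concludes. Below, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\xi\|_X^2=\xi^TX\xi$, and $\lambda_1(X)\ge\dots\ge\lambda_n(X)$ are the eigenvalues of a symmetric matrix $X$. We put $\lambda_0(X)=\infty$.

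## 2. Algorithm

Fix $\bar C,\mu>0$. The MBFGS update is

$$y_k^*=y_k+t_ks_k,\qquad t_k=\bar C\|g_k\|^{\mu}+\max\Big\{-\frac{s_k^Ty_k}{\|s_k\|^2},0\Big\},\tag{2.1}$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_k^*(y_k^*)^T}{s_k^Ty_k^*}.\tag{2.2}$$

(In [17] the exponent in $t_k$ is printed as $-\mu$, but the estimates there use $\mu$.) Since $s_k^Ty_k^*\ge\bar C\|g_k\|^\mu\|s_k\|^2$, the update preserves positive definiteness.

Fix $\delta,\rho\in(0,1)$ and an integer $M_0\ge0$. Let $m(0)=0$ and $0\le m(k)\le\min\{m(k-1)+1,M_0\}$. The step length is the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ with

$$f(x_k+\alpha_kd_k)\le R_k+\delta\alpha_kg_k^Td_k,\qquad R_k=\max_{0\le j\le m(k)}f_{k-j}.\tag{2.3}$$

**Algorithm 2.1** (see [17]).

**Step 0.** Take $x_0$ and a symmetric positive definite $B_0$, and put $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Compute $d_k=-B_k^{-1}g_k$.

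**Step 3.** Find $\alpha_k$ by the rule (2.3).

**Step 4.** Form $x_{k+1}$ by (1.2) and $B_{k+1}$ by (2.2). Increase $k$ and return to Step 1.

## 3. Convergence analysis

This section uses the following two assumptions.

**Assumption 3.1.** *The function $f$ is continuously differentiable and bounded below on $\mathbf R^n$.*

**Assumption 3.2.** *There are $L>0$ and $\nu\in(\nu_*,1]$ such that*

$$\|g(x)-g(x')\|\le L\|x-x'\|^\nu\quad\text{for all }x,x'\in\mathcal L_0=\{x\mid f(x)\le f(x_0)\}.$$

When only one iteration is involved, we drop the index $k$ and write $+$ for $k+1$. Define

$$H=B^{-1},\quad h=g^THg,\quad e=Hg/h,\quad E=\|e\|,\quad G=H-hee^T,$$

and let $u=d/\|d\|$, $q=u^TBu$, $\Delta=-g^Ts$. Then $Gg=0$, $\|\xi\|_G=\min_c\|\xi-cg\|_H$, and

$$s=-\Delta e,\qquad q=\frac{h}{\|d\|^2}=\frac1{hE^2}=\frac1{E\|d\|},\qquad H=G+\frac{uu^T}{q}.\tag{3.1}$$

Put $w=ts-g$, so that $y^*=g_++w$, and define

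$$\omega=s^Tw=t\|s\|^2+\Delta,\qquad\sigma=s^Ty^*,\qquad\beta=\omega/\sigma,$$

$$Q=I-\frac{t}{\omega}ss^T,\qquad W=QGQ,\qquad A=W+\frac{\sigma}{\omega^2}ss^T.$$

The matrix $Q$ is the identity on $s^\perp$ and has the eigenvalue $\Delta/\omega\in(0,1)$ on $s$. The first lemma is purely algebraic.

**Lemma 3.1.** *We have $Ww=0$, and $A$ is positive definite. If $g_+\ne0$ and $b=Ag_+/\|g_+\|_A$, then*

$$h_+=\|\beta g_+\|_A^2,\qquad e_+=\frac{\beta Ag_+}{h_+}-\frac s\omega,\qquad G_+=A-bb^T.\tag{3.2}$$

*In particular, $E_+\le E+\|b\|/\sqrt{h_+}$.*

**Proof.** Since $Qw=-g$, we have $Ww=0$. Let $V=I-y^*s^T/\sigma$. Its range is $s^\perp$, where the quadratic forms of $H$, $G$ and $W$ agree. Thus the inverse BFGS formula reads

$$\|\xi\|_{H_+}^2=\|V\xi\|_W^2+(s^T\xi)^2/\sigma.\tag{3.3}$$

Let $U=I-g_+s^T/\sigma$. Then $U\xi-V\xi$ is a multiple of $w$, $s^TU\xi=\beta s^T\xi$, and $Ug_+=\beta g_+$. Hence

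$$H_+=U^TAU,\tag{3.4}$$

so $A$ is positive definite. It follows that $h_+=\|\beta g_+\|_A^2$ and

$$H_+g_+=\beta U^TAg_+=\beta Ag_+-h_+s/\omega.$$

Since $U\xi-\xi$ is a multiple of $g_+$, we also get $\|\xi\|_{G_+}=\min_c\|\xi-cg_+\|_A$. This proves (3.2). Finally, $e_+=b/\sqrt{h_+}+(\Delta/\omega)e$. □

In the rest of this section, $X\lesssim Y$ means $X\le cY$, where $c$ depends only on $n,L,\nu,B_0,f_0-\inf f$ and the parameters of the algorithm.

**Lemma 3.2.** *The iterates lie in $\mathcal L_0$, and $\|g_k\|\lesssim1$. If $\alpha_k<1$, then $\|s_k\|^{-1}\lesssim E_k^{1/\nu}$. Moreover, $\{R_k\}$ is nonincreasing and*

$$R_{k+M_0+1}\le R_k-\delta\min_{k\le i\le k+M_0}\Delta_i.\tag{3.5}$$

**Proof.** As in [6], $R_{k+1}\le\max\{R_k,f_{k+1}\}=R_k$. Hence $x_k\in\mathcal L_0$, and $f_{i+1}\le R_k-\delta\Delta_i$ for $i\ge k$. This gives (3.5).

Let $x\in\mathcal L_0$, and let $v$ be a unit vector with $c=-g(x)^Tv>0$. Since $f$ is bounded below, there is a least $\ell>0$ with $g(x+\ell v)^Tv=-\delta c$. For $0\le\ell'\le\ell$ we have $f(x+\ell'v)\le f(x)-\delta c\ell'$. In particular $x+\ell v\in\mathcal L_0$, so $L\ell^\nu\ge(1-\delta)c$.

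For $v=-g(x)/\|g(x)\|$, the inequality $\delta c\ell\le f_0-\inf f$ now bounds $\|g(x)\|$. For $x=x_k$ and $v=u_k$ we have $c=1/E_k$, and rejection of the step $s_k/\rho$ implies $\|s_k\|/\rho>\ell$. □

Now let $0<\epsilon\le1/2$, and suppose that for some $K\ge1$

$$\|g_k\|\ge\epsilon\quad\text{for }0\le k\le K.\tag{3.6}$$

For a nonnegative sequence, write $\langle X\rangle_r=(K^{-1}\sum_{k<K}X_k^r)^{1/r}$. Put

$$\tau=\bar C\epsilon^\mu,\qquad a=\frac{2(1-\nu)}{\nu},\qquad r=1+\nu_*,\qquad r'=\frac{1+\nu_*}{1-\nu_*}.$$

Since $\nu>\nu_*$, these numbers satisfy

$$a\le r<2,\qquad\nu a\le1,\qquad(1-\nu)r'\le r,\qquad\frac1r=\frac12+\frac1{2r'}.\tag{3.7}$$

Define

$$p_k=\|g_k\|^2/h_k,\qquad\zeta_k=E_k+(p_k/\epsilon)^\nu,\qquad Z=\langle E\rangle_r+(\langle p\rangle_1/\epsilon)^\nu.$$

We have $E_k\ge1/\|g_k\|\gtrsim1$, and hence $Z\gtrsim1$. If $\alpha_k=1$, then $\|s_k\|\ge h_k/\|g_k\|\ge\epsilon/p_k$. Together with Lemma 3.2, (3.7) and Jensen's inequality, this gives

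$$\|s_k\|^{-1}\lesssim\zeta_k^{1/\nu},\qquad\Delta_k^{-1}\lesssim\zeta_k^{1+1/\nu},\qquad\langle\zeta\rangle_1\le Z,\qquad\langle\zeta^a\rangle_1\lesssim Z^a.\tag{3.8}$$

The next two lemmas bound $Z$ in terms of smaller powers of itself.

**Lemma 3.3.** *If (3.6) holds, then*

$$\langle p\rangle_1\lesssim\tau^{-1}Z^a,\qquad\langle\|b\|^2\rangle_{r'}\lesssim\tau^{-1-\nu}Z^{1-\nu},$$

*and $\|B_k\|+\|G_k\|\lesssim KZ^2/\tau^2$ for $k\le K$.*

**Proof.** By (2.1), $\|y^*\|\lesssim\|s\|^\nu+\|s\|$ and $\sigma\ge\tau\|s\|^2$. Thus $\|y^*\|^2/\sigma\lesssim\tau^{-1}\zeta^a$. Summing the identity

$$\operatorname{tr}B_++p=\operatorname{tr}B+\|y^*\|^2/\sigma$$

proves the assertions about $p$ and $B_k$.

Next, $I-Q^2=(1-\Delta^2/\omega^2)uu^T$, and therefore

$$A=QGQ+\pi(I-Q^2),\qquad\pi=\frac{\sigma}{t(\omega+\Delta)}.$$

For a unit vector $v$, this expresses $v^TAv$ as a convex combination of $\pi$ and the eigenvalues of $G$. By Jensen's inequality,

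$$(v^TAv)^{r'}\le v^TQG^{r'}Qv+\pi^{r'}v^T(I-Q^2)v.$$

Summing over an orthonormal eigenbasis of $A$ gives $\operatorname{tr}A^{r'}\le\operatorname{tr}G^{r'}+\pi^{r'}$.

McCarthy's inequality (see [12]) states that $\operatorname{tr}(X+Y)^{r'}\ge\operatorname{tr}X^{r'}+\operatorname{tr}Y^{r'}$ for positive semidefinite $X,Y$ and $r'\ge1$. Applying it to $A=G_++bb^T$, we get

$$\operatorname{tr}G_+^{r'}+\|b\|^{2r'}\le\operatorname{tr}G^{r'}+\pi^{r'}.\tag{3.9}$$

Finally, $t\ge\tau$, $\sigma\le t\|s\|^2+L\|s\|^{1+\nu}$, and

$$\omega\ge(\tau\|s\|^2)^\nu\Delta^{1-\nu}=\tau^\nu\|s\|^{1+\nu}E^{\nu-1}.$$

Hence $\pi\lesssim\tau^{-1-\nu}E^{1-\nu}$. Summing (3.9) and using $(1-\nu)r'\le r$ proves the remaining assertions. □

**Lemma 3.4.** *If (3.6) holds, then*

$$\langle E\rangle_r\lesssim\log(2+KZ/\epsilon)\,\epsilon^{-1}\tau^{-1-\nu/2}Z^{(a+1-\nu)/2}.$$

**Proof.** Given $k<K$, let $i\le k$ be the last index such that $i=0$ or $q_i\ge\tau/2$. Then $1/q_i\lesssim1/\tau$. By (3.1) and Lemma 3.3,

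$$E_i\lesssim(\tau h_i)^{-1/2},\qquad\|H_i\|\lesssim KZ^2/\tau^2.$$

Since $\det B_{j+1}/\det B_j=\sigma_j/(s_j^TB_js_j)\ge\tau/q_j$, we have

$$\|B_{k+1}\|^n\ge\det B_{k+1}\ge2^{k-i}\,\tau\,\|B_i\|^{-1}\|H_i\|^{-n}.$$

Thus $k-i<N$ for an integer $N\lesssim\log(2+KZ/\epsilon)$ that does not depend on $k$. Apply Lemma 3.1 from $i$ to $k$ and use $1/h_j\le p_j/\epsilon^2$. With $b_{-1}=0$, we obtain

$$E_k\lesssim\epsilon^{-1}\sum_{j\ge0,\ k-N<j\le k}p_j^{1/2}\big(\|b_{j-1}\|^2+\tau^{-1}\big)^{1/2}.$$

The inequalities of Minkowski and Hölder, with (3.7), give

$$\langle E\rangle_r\lesssim N\epsilon^{-1}\langle p\rangle_1^{1/2}\big(\langle\|b\|^2\rangle_{r'}+\tau^{-1}\big)^{1/2}.$$

Lemma 3.3 completes the proof. □

We can now prove the convergence theorem.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $0<\epsilon\le1/2$. Algorithm 2.1 produces an iterate with $\|g_k\|<\epsilon$ and*

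$$k\le c\,\Big(\epsilon^{-2-(2+\nu)\mu}\log^2\frac1\epsilon\Big)^{\frac{1+\nu}{\nu^2+3\nu-2}},\tag{3.10}$$

*where $c$ depends only on $n,L,\nu,B_0,f_0-\inf f$ and the parameters of the algorithm. In particular, the algorithm either stops at a stationary point or satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof.** Suppose that (3.6) holds with $K\ge m:=M_0+1$. The indices $k<K$ contain at least $K/(2m)$ disjoint blocks of $m$ consecutive indices. By (3.8), at most $K/(4m)$ indices have $\zeta_k>4mZ$. Hence $\Delta_k\gtrsim Z^{-1-1/\nu}$ throughout at least $K/(4m)$ of the blocks. It follows from (3.5) that

$$K\lesssim Z^{1+1/\nu}.\tag{3.11}$$

Put $D=\nu^2+3\nu-2>0$, so that $(a+1-\nu)/2=1-D/(2\nu)$. If $\langle E\rangle_r\ge Z/2$, then Lemma 3.4 and (3.11) yield

$$Z^{D/\nu}\lesssim\epsilon^{-2}\tau^{-2-\nu}\log^2(2+Z/\epsilon).\tag{3.12}$$

Otherwise, Lemma 3.3 gives $Z\lesssim(\epsilon\tau)^{-\nu}Z^{2-2\nu}$, that is, $Z^{(4\nu-2)/\nu}\lesssim(\epsilon\tau)^{-2}$. Since $D\le4\nu-2$, (3.12) holds in this case too.

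By (3.12), $Z$ is bounded by a constant times a power of $1/\epsilon$. The logarithm in (3.12) is therefore $O(\log(1/\epsilon))$. Substitution into (3.11) proves (3.10). □

The hypotheses of [17, Theorem 3.1] imply ours with $\nu=1$. In that case (3.10) reads $k=O(\epsilon^{-2-3\mu}\log^2(1/\epsilon))$.

## 4. Sharpness of the exponent

As in the counterexamples of [2,11], we first prescribe a run and then interpolate it by a function. The gradients will stay close to a fixed unit vector $z$. The run consists of cycles. In each cycle, a large value $T=z^TBz$ is used to create a large eigenvalue of $G$. That eigenvalue permits a very short step, which raises $z^TBz$ to the order $T^\theta$ with $\theta>1$.

Fix $\nu\in(1/2,\nu_*)$. For $\vartheta\in(4/5,1]$ define

$$a_0=0,\qquad c_l=\frac{\vartheta(1+a_l)}2,\qquad a_{l+1}=\frac{\vartheta\,(a_l+2(1-\nu)c_l)}3.$$

Both sequences increase with $l$ and are nondecreasing in $\vartheta$. For $\vartheta=1$ their limits are $(1-\nu)/(1+\nu)$ and $1/(1+\nu)$. The condition $\nu<\nu_*$ means that $2(1-\nu)>\nu(1+\nu)$. So we can fix $\vartheta<1$ and $J$ such that $\theta:=2c_J(1-\nu)/\nu>1$. Then

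$$2c_l<1+a_l,\qquad3a_{l+1}<a_l+2(1-\nu)c_l,\qquad(1+\nu)c_J<2c_0,\tag{4.1}$$

$$\tfrac25<c_0<\tfrac12<c_J<\tfrac23,\qquad a_J<\tfrac13,\qquad1<\theta<\tfrac43.$$

Put $N_l=4^{J-l}(M_0+1)$ and $n=N_0+M_0+4$.

In this section, asymptotic notation refers to $T\to\infty$. We write $X\asymp Y$ for $X\lesssim Y\lesssim X$, and $X\sim Y$ for $X/Y\to1$. A cycle has a bounded number of iterations, so the constants may deteriorate from one iteration to the next within a cycle. All estimates are uniform in a parameter $\kappa\in[1,4]$, which is chosen anew at each iteration.

A *state* is a pair $(g,B)$. A *move* chooses $\alpha\in\{1,\rho,\dots\}$, $t$ and $y^*$, and then defines $g_+=y^*-w$ and $B_+$ by (2.2). Now let $\tau=\bar C\|g\|^\mu$. The move agrees with (2.1), and is called *admissible*, if

$$t=\tau,\ \ \sigma\ge\tau\|s\|^2\qquad\text{or}\qquad t\ge\tau,\ \ \sigma=\tau\|s\|^2.$$

For a state, define

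$$\gamma=g-\frac{z^Tg}{z^TBz}Bz,\qquad\Theta=\max_{\|\xi\|=1}\min_c\|\xi+cz\|_B^2.$$

All states below satisfy

$$\|g-z\|\le\tfrac12,\qquad z^TBz\sim T,\qquad hT\to\infty,\qquad\|\gamma\|\lesssim1.\tag{4.2}$$

In particular $\tau\asymp1$. Put

$$P=B-gg^T/h,\qquad S=z^TPz\sim T,\qquad\hat z=Pz/S,\qquad\bar\xi=\xi-(z^T\xi)\hat z.$$

Then $Ps=0$, $s^T\hat z=0$ and $z^T\bar\xi=0$. Direct calculation gives $\bar g=(z^TBz/S)\gamma$ and $GP=I-eg^T$. It follows that

$$\|\hat z\|\lesssim1,\quad\|\bar w\|\lesssim t\|s\|+\|\gamma\|,\quad A\hat z=W\hat z=\frac1S\Big(z-\frac{z^Tw}\omega s\Big),\quad\|\hat z\|_A^2=\frac1S.\tag{4.3}$$

Also $Aw=s/\beta$ and $\|w\|_A^2=\sigma$.

Write $y^*=\bar y+\eta\hat z$ with $\eta=z^Ty^*$. From $B_+=P+y^*(y^*)^T/\sigma$ we get

$$z^TB_+z=S+\frac{\eta^2}\sigma,\qquad\gamma_+=\bar y-\bar w-\frac{(z^Tg_+)\eta}{S\sigma+\eta^2}\,\bar y,\qquad\Theta_+\le\Theta+\frac{\|\bar y\|^2}\sigma.\tag{4.4}$$

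For the last inequality, evaluate the form $B_+$ at $\xi-(\hat z^T\xi)z$, which minimizes $\|\xi+cz\|_P$. Lemma 3.1 and eigenvalue interlacing give

$$\|G_+\|\le\|G\|+\frac{\sigma}{\tau^2\|s\|^2},\qquad\lambda_i(G_+)\ge\lambda_{i+1}(W)\ge\frac{\Delta^2}{\omega^2}\lambda_{i+1}(G).\tag{4.5}$$

We shall also use

$$W+\Lambda uu^T\succeq Q(G+\Lambda uu^T)Q\qquad(\Lambda\ge0).\tag{4.6}$$

Call a state *regular* if $E\ge1$, $q\lesssim1$ and $\|\gamma\|\lesssim E^{-\nu}$. A *regular step* from such a state has $t=\tau$ and $\|s\|\asymp1/E$. One exists because $\|d\|=1/(qE)\gtrsim1/E$. For a regular step, $\Delta\asymp\omega\asymp E^{-2}$ and $\|Q^{-1}\|\lesssim1$. We put

$$A^0=W+ss^T/\omega.$$

By (3.4) with $g_+=0$, the inverse of $A^0$ is $P+ww^T/\omega$.

We need three kinds of moves: turns, pumps and line moves. A turn aims the next direction along an eigenvector of $A^0$.

**Lemma 4.1 (turn).** *Take a regular step. Let $v_1,\dots,v_n$ be ordered orthonormal eigenvectors of $A^0$, and put $v=v_{j+1}$ and $\lambda=\lambda_{j+1}(A^0)$. Suppose that $F/E\to\infty$ and $\lambda T/F^2\to\infty$. Then the move $y^*=\bar w+\bar v/F$ is admissible, with $\sigma\asymp\|s\|^2$ and $\|y^*\|\lesssim E^{-\nu}$. It gives*

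$$E_+\sim F,\quad q_+\sim1/\lambda,\quad\|d_+\|\sim\lambda/F,\quad\|\gamma_+\|\lesssim1/F,\quad\lambda_{j+1}(G_+)\lesssim\lambda,$$

*and, for every $\Lambda>0$,*

$$\lambda_{j+1}(G_++\Lambda u_+u_+^T)\gtrsim\min\{\Lambda,\lambda_j(A^0)\}.\tag{4.7}$$

**Proof.** We have $g_+=v/F+\chi\hat z$ with $\chi=O(1)$. Thus $\sigma-\omega=s^Tg_+=o(\Delta)$. The move is therefore admissible, $\beta\to1$, and $\|\xi\|_A\sim\|\xi\|_{A^0}$ uniformly in $\xi\ne0$. The bounds on $y^*$ and $\gamma_+$ follow from (4.3) and (4.4). The bound on $\lambda_{j+1}(G_+)$ follows from $G_+\preceq A$.

Since $\|\chi\hat z\|_{A^0}^2=O(1/T)=o(\lambda/F^2)$, we get $h_+\sim\lambda/F^2$. Moreover,

$$Ag_+=\frac\lambda Fv+\chi W\hat z+\frac{(s^Tg_+)^2}{\omega}\,\frac s\omega.$$

The last two terms are $O(Eh_+)$, by (4.3) and $(s^Tg_+)^2/\omega\le\|g_+\|_{A^0}^2$. Hence (3.2) gives $e_+=(1+o(1))Fv+O(E)$. This proves the estimates for $E_+$, $q_+$ and $d_+$, and shows that $u_+=-v+o(1)$.

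Let $\xi=\xi_0+cv$ with $\xi_0\in\operatorname{span}(v_1,\dots,v_j)$. In the inner product of $A^0$, the cosine of the angle between $\xi_0$ and $g_+$ is $o(1)$. Thus $\|\xi_0\|_{G_+}\sim\|\xi_0\|_{A^0}$, while $\|v\|_{G_+}\le2\sqrt\lambda$. If $|c|\le\|\xi_0\|/8$, it follows that $\|\xi\|_{G_+}\ge\frac14\lambda_j(A^0)^{1/2}\|\xi_0\|$. Otherwise $|u_+^T\xi|\ge\|\xi\|/10$. The min–max principle gives (4.7). □

A pump creates a large eigenvalue of $G$ at the expense of a smaller one.

**Lemma 4.2 (pump).** *Take a regular step from a state with $\|\gamma\|\lesssim1/E$. Let $1\le\Lambda\le\Lambda'$ satisfy $\Lambda'T/E^2\to\infty$ and $\Lambda'^3\log T\lesssim\Lambda E^{2-2\nu}$. Suppose that*

$$\lambda_{j+1}(G)\lesssim\Lambda'\lesssim\lambda_{j+1}(G+\Lambda'uu^T),\qquad\lambda_{j+3}(G)\gtrsim\Lambda.$$

*Then an admissible move with $\eta=0$, $\sigma=\Lambda'\omega$ and $\|y^*\|\lesssim E^{-\nu}$ leads to a regular state with*

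$$E_+\asymp E,\qquad\|d_+\|\sim\kappa\Lambda'\|s\|\log T,\qquad\lambda_{j+1}(G_+)\gtrsim\Lambda'.$$

**Proof.** With $\sigma=\Lambda'\omega\asymp\Lambda'/E^2$ we have $A=W+\Lambda'ss^T/\omega$. By (4.6) and interlacing,

$$\lambda_{j+1}(A)\gtrsim\Lambda',\qquad\Lambda\lesssim\lambda_{j+3}(A)\le\lambda_{j+2}(A)\lesssim\Lambda'.$$

In the span of the $(j+2)$th and $(j+3)$th eigenvectors of $A$, choose $v\perp s$, scaled so that $\|v\|_A^2=\kappa\sigma\log T$. Set $y^*=\Lambda'(\bar w+\bar v)$. This move has the stated $\sigma$ and is admissible. Also,

$$\|y^*\|\lesssim\Lambda'\big(E^{-1}+(\sigma\log T/\Lambda)^{1/2}\big)\lesssim E^{-\nu}.$$

By (4.4), the same bound holds for $\gamma_+$.

Now $\beta=1/\Lambda'$ and $\beta g_+=v+(1-\beta)w+\chi\hat z$ with $\chi=O(1)$. Since $\sigma T\to\infty$, we have $\|\beta g_+-v\|_A^2=O(\sigma)=o(\|v\|_A^2)$. Therefore $h_+\sim\kappa\sigma\log T$, and $\|\xi\|_{G_+}\sim\|\xi\|_A$ on the span of the first $j+1$ eigenvectors of $A$. This proves the eigenvalue bound. Finally,

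$$\|\beta Ag_+\|\lesssim(\Lambda'\sigma\log T)^{1/2}+\Lambda'\|s\|+E/T=o(Eh_+).$$

By (3.2), $E_+\sim\|s\|/\omega\asymp E$. The formula for $\|d_+\|$ and the bound $q_+=o(1)$ follow from (3.1). □

A *line move* has the form $y^*=\bar w/\beta+\eta\hat z$. Here $\beta g_+=(1-\beta)w+\chi\hat z$ with $\chi=\beta\eta-z^Tw$. Substituting (4.3) into (3.2) gives

$$h_+=(\beta-1)^2\sigma+\frac{\chi^2}S,\qquad d_+=\Big(\beta-1+\frac{\chi\eta}{S\sigma}\Big)s-\frac\chi Sz.\tag{4.8}$$

In particular, suppose that $\eta=0$, $t\|s\|\lesssim1$, $\sigma\asymp\|s\|^2$, $\beta>1$ and $(\beta-1)^2\|s\|^2T\to\infty$. Then

$$\|d_+\|\sim(\beta-1)\|s\|,\qquad q_+\sim\sigma/\|s\|^2,\qquad\gamma_+=(1/\beta-1)\bar w.\tag{4.9}$$

We now assemble a cycle. Fix a compact interval $\mathcal I\subset(0,\infty)$ whose interior contains $1$ and $[\bar C2^{-\mu},\bar C(3/2)^\mu]$. Call a state *$T$-initial* if

$$z^TBz=T,\quad T^{-1/8}\le\|d\|\le T^{-1/20},\quad q\in\mathcal I,\quad\|\gamma\|\le\|d\|^\nu,\quad\|G\|\le T^{1/3},\quad\Theta\le T^{2/3}.$$

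**Lemma 4.3.** *Let $T$ be large. From any $T$-initial state with $\|g-z\|\le1/4$, a bounded number of admissible moves leads to a $T'$-initial state with $T'\asymp T^\theta$. The moves have the following properties.*

*(a) $T^{-2}\le\|s\|\le\|d\|\le T^{-1/20}$ and $\|y\|\lesssim\|s\|^\nu$.*

*(b) At each move, after $s$ is fixed, $\log\|d_+\|$ can be chosen freely in some interval of length $\log2$.*

*(c) Any nonincreasing sequence of earlier values $f_k$ has a nonincreasing continuation through the cycle such that, with $R_k=f_{\max\{k-M_0,0\}}$,*

$$f_{k+1}\le R_k-\Delta_k,\qquad|f_{k+1}-f_k+\Delta_k|\lesssim\|s_k\|^{1+\nu},$$

$$R_k-f_k+\Delta_k\lesssim\|s_k\|^{1+\nu}\quad\text{if }\alpha_k<1.$$

**Proof.** Every regular step below has $E\le T^{2/3}$, $\|\bar y\|\lesssim E^{-\nu}$ and $\sigma\lesssim T^{a_J}\|s\|^2$. Every other move has $\|\bar y\|\lesssim\|s\|$ and $\sigma\asymp\|s\|^2$. By (4.4) and (4.5), the bounds

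$$\|G\|\lesssim T^{1/3},\qquad\Theta\lesssim T^{2/3}\tag{4.10}$$

therefore persist from move to move. Only one move has $\eta\ne0$. The others preserve (4.2), by (4.4), (4.9) and Lemmas 4.1 and 4.2.

*Stage 1: restoring the small eigenvalues.* All steps in this stage have $\alpha=1$. For $j=0,\dots,n-3$, suppose that the state is regular, $q\asymp1$ and $\lambda_j(A^0)\gtrsim1$. This holds initially with $j=0$. We obtain the same properties for $j+1$.

If $\lambda=\lambda_{j+1}(A^0)\ge1/(10\tau)$, no move is needed. Otherwise, make a turn with $F=\kappa E\log T$. To check that this is allowed, note that $(A^0)^{-1}$ is at most $\Theta I$ plus a matrix of rank two. Thus $\lambda\ge1/\Theta\gtrsim T^{-2/3}$. Throughout the stage $F\le T^{1/7}$, so $\lambda T/F^2\to\infty$.

The new state has $q\ge7\tau$, $\|\gamma\|\lesssim1/E$ and $\lambda_{j+1}(G+uu^T)\gtrsim1$. From it make a line move with $t=\tau$, $\eta=0$ and $\sigma=\kappa\tau\|s\|^2$. Then

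$$\beta=\frac{\tau+q}{\kappa\tau}\ge2,\qquad\beta\|s\|\asymp\frac1E,\qquad\|y^*\|\lesssim\|s\|,\qquad\|Q^{-1}\|\le2.$$

By (4.9), the resulting state is regular, with $q_+\asymp1$ and $E_+\asymp E$.

For this move, $V\xi=\xi-\bar w\,s^T\xi/\omega$, $\|\bar w\|_W=O(T^{-1/2})$ and $\|s\|/\omega\le E=o(T^{1/2})$. Thus (3.3) gives

$$H_+\succeq\tfrac12W+ss^T/\sigma-o(1)I.$$

By (4.6), $\lambda_{j+1}(H_+)\gtrsim1$. In the resulting state, (3.1) and (4.6) show that $A^0$ dominates a positive constant times $QHQ$. Hence $\lambda_{j+1}(A^0)\gtrsim1$, as required.

At the end of the stage, interlacing gives $\lambda_{n-3}(G)\gtrsim1$.

*Stage 2: shortening the steps.* Make $M_0+1$ line moves with $\alpha=1$, $t=\tau$, $\eta=0$ and

$$\beta=1+\kappa\min\{T^{-c_0}/\|s\|,\ 1/\log T\}.$$

They are admissible because $\sigma=(\tau+q)\|s\|^2/\beta$ and $\beta\to1$. By (4.9), they preserve regularity and $q\asymp1$. The first gives $E_+\asymp T^{c_0}$, and each later one multiplies $E$ by a factor of order $\log T$. By (4.5), we end with $\lambda_{N_0}(G)\gtrsim1$.

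*Stage 3: building large eigenvalues.* From now on, a regular step uses the largest $\alpha\in\{1,\rho,\dots\}$ with $\|s\|\le1/E$. For $l=0,\dots,J-1$, put $\Lambda=T^{a_l}$ and $\Lambda'=T^{a_{l+1}}$. We pass from $\lambda_{N_l}(G)\gtrsim\Lambda$ to $\lambda_{N_{l+1}}(G)\gtrsim\Lambda'$ through regular states with $E\le T^{c_l}(\log T)^{O(1)}$.

For $j=0,\dots,N_{l+1}-1$, suppose that

$$\lambda_j(G)\gtrsim\Lambda',\qquad\lambda_{N_l-2j}(G)\gtrsim\Lambda.\tag{4.11}$$

If $\lambda_{j+1}(G)\ge\Lambda'$, no move is needed. Otherwise $\Lambda\lesssim\lambda_{j+1}(A^0)\lesssim\Lambda'$. Make a turn with $F=\kappa\max\{E,T^{c_l}\}\log T$, followed by a pump.

The size conditions of both lemmas follow from (4.1). The eigenvalue conditions of the pump follow from Lemma 4.1, (4.5), and $j+3\le N_l-2j-1$. After the pump, Lemma 4.2 and (4.5) give (4.11) with $j+1$ in place of $j$.

*Stage 4: increasing $z^TBz$.* We now have $\lambda_{M_0+1}(G)\gtrsim T^{a_J}$. Make $M_0+1$ turns with $j=0$. Use $F=\kappa E\log T$ for the first $M_0$ and $F=\kappa T^{c_J}$ for the last. They are allowed by (4.5) and (4.1). The resulting state is regular, with $E\asymp T^{c_J}$ and $\|\gamma\|\lesssim1/E$.

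Next make a line move, which we call the *short move*, with

$$\|s\|\asymp E^{-1/\nu},\qquad t=\tau,\qquad\sigma=\tau\|s\|^2,\qquad\eta=\kappa/E.$$

Then $\beta\asymp1/(E\|s\|)$, $\|\bar y\|\lesssim\|s\|$, $\|y\|\lesssim\|s\|^\nu$ and $\Delta\asymp\|s\|^{1+\nu}$. Since $\nu>1/2$, we have $\beta\eta\to0$, so $\chi\asymp1$. Using $E^2/T\to\infty$ and $\eta^2/\sigma\asymp T^\theta$ in (4.4) and (4.8), we find

$$\widetilde T:=z^TB_+z\asymp T^\theta,\qquad h_+\asymp T^{-1},\qquad\|d_+\|\sim\frac{(z^Tg)\,\eta\|s\|}{S\sigma}\asymp T^{\theta/2-1}.$$

Moreover, $q_+\to0$ and $\|\gamma_+\|\lesssim E^{-1}+\|s\|/\eta=o(\|d_+\|)$. From here on, (4.2) holds with $\widetilde T$ in place of $T$.

*Stage 5: lengthening the steps.* We have $q\lesssim1$, $\|\gamma\|\lesssim\|d\|$ and $\|d\|\asymp\widetilde T^{-p}$, where $p=1/\theta-1/2\in(1/4,1/2)$. Make three line moves with

$$\alpha=1,\qquad\eta=0,\qquad\sigma=\tau\|s\|^2,\qquad t=\kappa\|s\|^{-2/5}.$$

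For each of them, $\beta\sim t/\tau$, $\|y^*\|\lesssim\|s\|$ and $\|y\|\lesssim\|s\|^{3/5}\le\|s\|^\nu$. By (4.9),

$$\|d_+\|\sim\kappa\|d\|^{3/5}/\tau,\qquad q_+\sim\tau,\qquad\|\gamma_+\|\lesssim\|d_+\|.$$

Let $T'\sim\widetilde T$ be the final value of $z^TBz$. Since $(3/5)^3p\in(1/20,1/8)$, these estimates and (4.10) show that the final state is $T'$-initial.

*Properties (a)–(c).* In Stage 3 and the turns of Stage 4, we have $\|d_+\|\lesssim T^{1/3-c_0}\log T=o(T^{-1/20})$. The other bounds in (a) are immediate from the stated sizes.

In each move, $\|d_+\|$ is continuous in $\kappa$. For large $T$, its values at $\kappa=1$ and $\kappa=4$ differ by a factor of at least $2$. This gives (b).

For (c), let $i,\dots,i+M_0$ be the indices of the turns in Stage 4. Set

$$f_{i+1}=\dots=f_{i+M_0+1}=f_i-\sum_{k=i}^{i+M_0}\Delta_k,$$

and set $f_{k+1}=f_k-\Delta_k$ for all other moves. Then $f_{k+1}\le R_k-\Delta_k$ always holds.

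From the second move of Stage 2 through the last turn of Stage 4, we have $\Delta_k\lesssim T^{-2c_0}$. By (4.1), $T^{-2c_0}\lesssim\|s\|^{1+\nu}$ for every regular step in Stages 3 and 4. This proves (c) for those steps. At the short move, $R_k=f_k$ and $\Delta_k\asymp\|s_k\|^{1+\nu}$. All remaining moves have $\alpha_k=1$. □

It remains to join the cycles and construct the objective function.

**Theorem 4.1.** *Let $0<\nu_0<\nu_*$, and let $\bar C,\mu>0$, $\delta,\rho\in(0,1)$ and $M_0\ge0$ be arbitrary. There are a dimension $n$ and a coercive function $f\in C^1(\mathbf R^n)$, whose gradient is $\nu_0$-Hölder continuous on $\mathbf R^n$, with the following property. Algorithm 2.1, with $x_0=0$, $B_0=I$ and $m(k)=\min\{k,M_0\}$, generates a convergent sequence $\{x_k\}$ with $\|g_k\|\ge1/2$ for all $k$.*

**Proof.** Use the construction above with $\max\{\nu_0,1/2\}<\nu<\nu_*$.

*The run.* Let $T_1$ be large, let $v\perp z$ be a unit vector, and put $\phi=\kappa T_1^{-1/10}$. Start with $f_0=0$, $g_0=z$ and the admissible move

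$$\alpha_0\asymp T_1^{-2},\qquad t_0=\bar C,\qquad y_0^*=-\alpha_0T_1(z+\phi v).$$

Put $f_1=-\Delta_0$. Then

$$B_1=I-zz^T+T_1(z+\phi v)(z+\phi v)^T,\qquad\gamma_1=-(1+\bar C\alpha_0)\phi v,$$

and $\|g_1-z\|=O(1/T_1)$. From $H_1v=v-\phi z$ and $H_1(z+\phi v)=z/T_1$ we get $\|d_1\|\sim\phi$, $q_1\sim1$ and $\|H_1\|\lesssim1$. Also $\Theta_1=1$. The state is therefore $T_1$-initial, and this move has property (b) as well.

Apply Lemma 4.3 repeatedly, with parameters $T_{i+1}\asymp T_i^\theta$. The $i$th cycle changes $g$ by $O(T_i^{-1/40})$. For large $T_1$ we thus have $\|g_k-z\|\le1/4$ throughout, and the construction continues indefinitely. Moreover $\sum\|d_k\|<\infty$, so $\{x_k\}$ converges. From now on the constants may depend on $T_1$, so that the Hölder-type bounds in (a) and (c) also cover $k=0$.

*Separation of the trial points.* Let $\ell_k=\log T_i$ if iteration $k$ belongs to the $i$th cycle, and let $\ell_0=\log T_1$. The trial points of iteration $k$ are the points $x_k+\rho^jd_k$ with $\alpha_k\le\rho^j\le1$. By (a) and the geometric growth of $\log T_i$, iterations $0,\dots,k$ have $O(\ell_k)$ trial points in total. Also $k=O(\log\ell_k)$.

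For $k\ge1$, the point $x_k$ is fixed before $\|d_k\|$ is chosen. Use (b) to ensure that

$$\big|\log(\rho^j\|d_k\|)-\log\|x'-x_k\|\big|\ge c/\ell_k$$

for all integers $j$ and all $x'\ne x_k$ among $x_0$ and the earlier trial points. This is possible for a small constant $c>0$, since the excluded part of the interval in (b) has measure $O(c)$.

Consequently, there is $c'>0$ with the following property. A trial point of iteration $k$ at distance $D$ from $x_k$ has distance more than $c'D/\ell_k$ from $x_0$ and from every other trial point of iterations $0,\dots,k$.

*Interpolation.* Let $\psi$ be a smooth function that is supported in the unit ball and equals $1$ near the origin. Start with $\varphi_0(x)=z^Tx$. Suppose that $\varphi_k(x_k)=f_k$ and $\nabla\varphi_k(x_k)=g_k$, and that $\nabla\varphi_k$ has $\nu$-Hölder constant at most $L_k$, where $L_k\ge1$.

For each trial point $x'$ of iteration $k$, with $D=\|x'-x_k\|$, add to $\varphi_k$ a function

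$$\psi\Big(\frac{\ell_k(x-x')}{c'D}\Big)\big(a'+b'^T(x-x')\big).\tag{4.12}$$

Call the result $\varphi_{k+1}$. At $x'=x_{k+1}$, choose $a',b'$ to produce the value $f_{k+1}$ and the gradient $g_{k+1}$. At the other trial points, take $b'=0$ and choose $a'$ to produce the value $R_k$. By separation, no other prescribed value or gradient changes.

Taylor's formula, (a) and (c) give $|a'|\lesssim L_kD^{1+\nu}$ and $\|b'\|\lesssim L_kD^\nu$. For $x'\ne x_{k+1}$ this uses $|g_k^T(x'-x_k)|=D\Delta_k/\|s_k\|\lesssim D^{1+\nu}$. Hence, for $0<\nu'\le\nu$, the $C^{1,\nu'}$ norm of (4.12) is $O(L_k\ell_k^2D^{\nu-\nu'})$.

Taking $\nu'=\nu$ gives $L_{k+1}\lesssim\ell_k^3L_k$, and so $L_k\le\exp(O(\log^2\ell_k))$. Taking $\nu'=\nu_0$, we see that the functions added in the $i$th cycle have total $C^{1,\nu_0}$ norm at most

$$T_i^{-(\nu-\nu_0)/20+o(1)}.$$

This is summable. Thus $\varphi_k-\varphi_0$ converges in $C^{1,\nu_0}(\mathbf R^n)$ to a bounded function $\varphi$. Choose $r_0$ larger than the norm of every trial point, and set

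$$f(x)=z^Tx+\varphi(x)+\max\{0,\|x\|-r_0\}^{1+\nu_0}.$$

This function is coercive and has a $\nu_0$-Hölder gradient. At iteration $k$, every trial point before $x_{k+1}$ has value $R_k$ and fails (2.3). The point $x_{k+1}$ passes (2.3) by (c). Since all moves are admissible, Algorithm 2.1 generates exactly the prescribed run. □

## 5. Conclusions

For continuously differentiable functions bounded below, the nonmonotone MBFGS method needs neither a bounded level set nor a Lipschitz gradient. Hölder continuity on the level set with exponent above $(\sqrt{17}-3)/2$ gives $\liminf\|g_k\|=0$ and a polynomial iteration bound. No exponent below this number suffices in all dimensions, whatever the parameters of the method.

We have not decided the case $\nu=\nu_*$. Our counterexamples need growing dimension as $\nu$ approaches $\nu_*$, so the threshold in a fixed dimension may be smaller. We also do not claim that the power of $\epsilon$ in (3.10) is optimal.
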